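# Robust Attractors Of Linsker-type Hebbian Learning: Parameter Regimes Independent Of The Number Of Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Pan and Roychowdhury showed that a saturated connection pattern is an attractor of Linsker's network when the parameters $(k_1,k_2)$ lie in an explicit band. Their criterion does not control the size of the basin, and it leaves open which patterns have a band. For isotropic layers with smooth covariance, we ask when a pattern is *robust*, that is, attracting up to rotation with a basin and a settling time independent of the number of synapses.

For patterns with a compact nondegenerate boundary, we prove a criterion that is necessary and sufficient apart from its equality cases. The band is replaced by a half-line, subject to an eigenvalue condition. If the covariance is positive and strictly decreasing with distance, a robust pattern with two mirror axes is circularly symmetric, so oriented cells are never robust.

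For Gaussian arbors and covariances, every nonconstant robust pattern with a mirror axis is center-surround or bi-lobed, and we find the exact radius at which center-surround cells become robust. When the correlation range is sufficiently large relative to the arbor, this classification holds for all $(k_1,k_2)$ with no symmetry assumption.

**Key Words:** Hebbian learning, Linsker's developmental model, Limiter function, Afferent receptive field, Parameter space, Basin of attraction, Symmetry breaking.

## 1 Introduction

In Linsker's layered network [12], a Hebbian rule with bounded weights turns unstructured input into structured afferent receptive fields (aRFs). The simulations of its third layer produce a short list of them: all-excitatory, all-inhibitory, center-surround and bi-lobed cells. The exact attractor criterion of Feng, Pan and Roychowdhury [7] admits many more, including oriented cells. This paper sharpens that criterion so that it detects the attractors whose basins survive in large networks, and then determines their shapes.

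### 1.1 Formulation Of The Model

Let $f(t)=\max(-1,\min(1,t))$. The weights of a cell with $N$ synapses evolve by

$$\xi_{\tau+1}(i)=f\Big\{\xi_\tau(i)+k_1+\sum_{j=1}^N[Q_{ij}+k_2]\,r(j)\,\xi_\tau(j)\Big\}.\tag{1}$$

We consider isotropic layers. The synaptic density function (SDF) $r$ is a continuous, positive, radial probability density on $\mathbb R^2$. The covariance $Q(x,y)$ depends only on $|x-y|$, is positive semidefinite, and has bounded continuous derivatives of orders zero to two. We write $dr=r(x)\,dx$ and $\|\xi\|=\int|\xi|\,dr$.

A *network* consists of a partition of the plane into cells $A_1,\dots,A_N$, sites $x_i\in A_i$, and probabilities $r(i)$, with $Q_{ij}=Q(x_i,x_j)$. Its *mesh* is

$$\sum_i\int_{A_i}\min(1,|x-x_i|)\,dr+\sum_i\Big|r(i)-\int_{A_i}dr\Big|.$$

We regard its states as step functions in $\Omega=\{\xi:\mathbb R^2\to[-1,1]\text{ measurable}\}$. For $\xi\in\Omega$ put

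$$c(\xi)=\int\xi\,dr,\qquad u_\xi(x)=\int Q(x,y)\xi(y)\,dr(y),\qquad h_\xi=u_\xi+k_1+k_2c(\xi),$$

and $T\xi=f(\xi+h_\xi)$.

A *pattern* is a function $\omega$ with values $\pm1$, and $J^\pm=\{\omega=\pm1\}$. It is *structured* if it is not constant. It is an *aRF* if $\omega h_\omega>0$ almost everywhere, which is the sign condition of [7]. A *mirror axis* is a line through the origin whose reflection preserves $\omega$. With $O_\theta$ the rotation by $\theta$, set

$$\operatorname{dist}(\xi)=\min_\theta\|\xi-\omega\circ O_\theta\|.$$

**Definition 1** An aRF $\omega$ is *robust* if there is $\delta>0$ with the following property. For every $\varepsilon>0$ there are $\tau_0$ and $\eta>0$ such that, in every network of mesh at most $\eta$, every orbit of (1) with $\operatorname{dist}(\xi_0)\le\delta$ satisfies $\operatorname{dist}(\xi_\tau)\le\varepsilon$ for all $\tau\ge\tau_0$. □

### 1.2 Earlier Analyses Of The Parameter Space

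The main theorem of [7] (Theorem 3 there; see also [8]) describes the parameter regime of a saturated attractor $\omega$ of a fixed network by

$$d_1(\omega)<k_1+c(\omega)k_2<d_2(\omega),\qquad d_1=\max_{J^+}(-u_\omega),\quad d_2=\min_{J^-}(-u_\omega),\tag{2}$$

where $c$ and $u_\omega$ are the corresponding finite sums. Whether $d_1<d_2$ is decided there for two extreme choices of the SDFs, and numerically for four families of patterns. Feng and Brown [6] extended the method to attractors with unsaturated weights. These are tests for a given pattern in a given network. A pattern can pass (2) on arbitrarily fine networks without being robust (Remark 2).

MacKay and Miller [13] studied the linear dynamics before saturation and estimated the regime in which center-surround cells appear. Davey, Grayden and Burkitt [4] derived the full set of eigenfunctions of the Gaussian linear problem. We know of no earlier exact threshold or shape classification for the saturated states of large networks.

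Several of our tools are borrowed. The energy function is Linsker's [12]. Reducing stability to an operator on the boundary of a pattern is standard for neural fields [1, 5]. The reflection arguments are polarization and rotating planes, as in [2, 11]. Translation as a test of Gaussian stability is taken from Heilman [9], who credits it in that setting to joint work with Tarter. Lemma 5 below is a version of his theorem that half-spaces are the only locally stable sets for noise stability.

### 1.3 Summary Of The Results

1. Section 2 characterizes robust aRFs through the energy, for all $(k_1,k_2)$ and with no restriction on the step size.
2. Section 3 gives the criterion that replaces (2) for patterns with a compact nondegenerate boundary (Theorem 2). For positive, strictly decreasing covariances, it also excludes oriented cells (Theorem 3).
3. Section 4 treats the Gaussian third layer. For all ranges of the SDFs, structured robust aRFs with a mirror axis are center-surround or bi-lobed (Theorem 4), and the center-surround regime is explicit up to its boundary (Theorem 5). For sufficiently long-range correlations, no mirror axis need be assumed (Theorem 6).
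4. Section 5 states what remains open.

## 2 General Theorems About Robust Attractors

Define

$$B(\zeta)=\iint[Q(x,y)+k_2]\zeta(x)\zeta(y)\,dr\,dr,\qquad E(\xi)=k_1c(\xi)+\tfrac12B(\xi).$$

Then

$$E(\xi+\zeta)-E(\xi)=\int h_\xi\zeta\,dr+\tfrac12B(\zeta).\tag{3}$$

Both $E$ and $T$ are Lipschitz in $\|\cdot\|$. Rotations preserve $E$ and commute with $T$. If $\omega$ is an aRF, it follows that $\operatorname{dist}(T\xi)\le C\operatorname{dist}(\xi)$ for some $C\ge1$.

**Lemma 1** *An aRF is robust if and only if, for some $\delta>0$,*

$$\sup\{\operatorname{dist}(T^\tau\xi):\operatorname{dist}(\xi)\le\delta\}\to0\qquad(\tau\to\infty).\tag{4}$$

*Proof:* Since $Q$ is bounded and Lipschitz, one step of (1) differs from $T$ by at most a constant times the mesh. So on bounded time intervals the two dynamics agree uniformly as the mesh tends to zero. Every $\xi\in\Omega$ is a limit of states of networks with vanishing mesh. Hence robustness implies (4), with $\delta$ halved.

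Conversely, assume (4) and let $\varepsilon<\delta$. Choose $\tau_0$ beyond which the supremum is at most $\varepsilon/2$. On fine networks, orbits with $\operatorname{dist}(\xi_0)\le\delta$ satisfy $\operatorname{dist}(\xi_\tau)\le\varepsilon$ for $\tau_0\le\tau\le2\tau_0$. Repeat the argument from each multiple of $\tau_0$. □

For large negative $k_2$, equation (1) can have two-cycles [7], so $E$ need not increase along orbits. It does increase near an aRF.

**Lemma 2** *If $\omega$ is an aRF and $\operatorname{dist}(\xi)$ is small enough, then $E(T\xi)-E(\xi)\ge\frac12\|T\xi-\xi\|^2$.*

*Proof:* After a rotation, $\xi$ is close to $\omega$. Put $\Delta=T\xi-\xi$ and $A=\int h_\xi\Delta\,dr$. Pointwise $h_\xi\Delta\ge\Delta^2$, so $A\ge\|\Delta\|^2$.

Let $S=\{|h_\omega|<2t\}$. Its measure $r(S)$ tends to zero with $t$. For $\xi$ close to $\omega$ we have $|h_\xi|\ge t$ off $S$. Splitting $\|\Delta\|$ over $S$ and its complement, and using Cauchy–Schwarz on $S$, gives

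$$\|\Delta\|^2\le2\big(r(S)+\|\Delta\|/t\big)A.$$

Choosing first $t$ and then $\|\xi-\omega\|$ small, we get $|k_2|\,\|\Delta\|^2\le A$. By (3) and positive semidefiniteness, $E(T\xi)-E(\xi)\ge A-\frac12|k_2|\,\|\Delta\|^2\ge A/2$. □

**Theorem 1** *An aRF $\omega$ is robust if and only if there is $\delta>0$ such that $E(\xi)<E(\omega)$ and $T\xi\ne\xi$ whenever $0<\operatorname{dist}(\xi)\le\delta$.*

*Proof:* Assume (4). By continuity over the first finitely many steps, an orbit starting close enough stays where Lemma 2 applies, and its distance tends to zero. If $\operatorname{dist}(\xi)>0$, then $\xi$ is not fixed, and $E(\xi)<E(T\xi)\le E(\omega)$.

For the converse, give $\Omega$ the weak topology of $L^2(dr)$, in which it is compact. The functions $E$ and

$$G(\xi)=\int(|h_\xi|-h_\xi\xi)\,dr$$

are weakly continuous. So is $\operatorname{dist}$, because $\|\xi-\omega\|=1-\int\xi\omega\,dr$ and the rotations of $\omega$ form a norm-compact set. Also $G$ vanishes only at fixed points, and $G(\xi)\le C'\|T\xi-\xi\|$.

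Shrink $\delta$ so that Lemma 2 applies. On each shell $\{\varepsilon\le\operatorname{dist}\le\delta\}$, compactness gives $E\le E_\varepsilon<E(\omega)$. It also gives a positive lower bound for the gain of $E$ in one step.

For $\varepsilon\le\delta/C$, the set $U_\varepsilon=\{\operatorname{dist}<\varepsilon,\ E>E_\varepsilon\}$ is therefore mapped into itself. It contains $\{\operatorname{dist}<\varepsilon'\}$ for some $\varepsilon'>0$. An orbit in $U_{\delta/C}$ spends a bounded number of steps in $\{\operatorname{dist}\ge\varepsilon'\}$, so it is trapped in $U_\varepsilon$ within a bounded time. This is (4). □

Call an aRF *locally maximal* if it is a local maximum of $E$ in $(\Omega,\|\cdot\|)$. Every robust aRF is locally maximal.

## 3 The Criterion For The Parameter Regimes Of Robust Attractors

### 3.1 The Condition For The Emergence Of Robust aRFs

**Definition 2** A structured pattern $\omega$, with $u=u_\omega$, is *regular* if there is a number $d(\omega)$ such that

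- $\omega=\operatorname{sgn}(u+d)$;
- $|u+d|$ is bounded away from zero outside a compact set;
- $\nabla u\neq0$ on $\Sigma=\{u+d=0\}$.

Let $dl$ be arc length, and put $d\mu=2r\,dl/|\nabla u|$ on $\Sigma$. Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_\mu$ for the inner product and norm of $L^2(\mu)$. Let $L\phi(x)=\int_\Sigma Q(x,y)\phi(y)\,d\mu(y)$, and let $\psi$ be the restriction to $\Sigma$ of the angular derivative $\partial_\theta u$. The *shape eigenvalue* and the *$k_2$-cutoff* are

$$\beta(\omega)=\sup\{\langle\phi,L\phi\rangle:|\phi|_\mu=1,\ \phi\perp1,\ \phi\perp\psi\},$$

$$\kappa(\omega)=\inf\{|\phi|_\mu^2-\langle\phi,L\phi\rangle:\langle\phi,1\rangle=1\}.\qquad\square$$

Like $d_1$ and $d_2$, the numbers $d,\beta,\kappa$ do not depend on $(k_1,k_2)$. A regular pattern is an aRF exactly when $k_1+c(\omega)k_2=d(\omega)$, so the band (2) has closed to a line. The next lemma describes small displacements of $\Sigma$.

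**Lemma 3** *Let $\omega$ be regular and $h=u+d$. Let $v_t$ be uniformly bounded continuous functions converging locally uniformly to $v$ as $t\to0$, and put $\zeta_t=\operatorname{sgn}(h+tv_t)-\omega$. Then*

$$t^{-1}\zeta_t\,dr\to v\,d\mu,\qquad t^{-2}\int|h\zeta_t|\,dr\to\tfrac12|v|_\mu^2.$$

*The first limit holds against bounded continuous functions.*

*Proof:* The support of $\zeta_t$ shrinks to $\Sigma$. Near $\Sigma$ use the coordinates $y\in\Sigma$ and $s=h$, in which $dr=(\frac12+o(1))\,d\mu(y)\,ds$. Outside a set of $s$ of length $o(t)$, the function $\zeta_t$ equals $2\operatorname{sgn}(tv(y))$ between $0$ and $-tv(y)$, and vanishes elsewhere. Integrate in $s$. □

**Theorem 2** *A regular pattern $\omega$ is a robust aRF if*

$$k_1+c(\omega)k_2=d(\omega),\qquad\beta(\omega)<1,\qquad k_2<\kappa(\omega).\tag{5}$$

*Conversely, if it is a robust aRF, or merely a locally maximal one, then (5) holds with both inequalities made non-strict.*

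*Proof:* We may assume the equation in (5), so that $h=h_\omega$. Put $K\phi=L\phi+k_2\langle\phi,1\rangle$. We have $\omega\circ O_\theta=\operatorname{sgn}(h\circ O_\theta)$, and $\omega$ is constant outside a disc. So Lemma 3 gives

$$\theta^{-1}(\omega\circ O_\theta-\omega)\,dr\to\psi\,d\mu.\tag{6}$$

Testing against $1$ and $Q(x,\cdot)$ yields $\langle\psi,1\rangle=0$ and $L\psi=K\psi=\psi$.

*Necessity.* For bounded continuous $v$, (3) and Lemma 3 give

$$E(\operatorname{sgn}(h+tv))-E(\omega)=\tfrac12t^2\big(\langle v,Kv\rangle-|v|_\mu^2\big)+o(t^2).$$

At a local maximum, therefore, $K\le1$. This says that $\beta\le1$ and $k_2\le\kappa$.

*Sufficiency.* By (5), $\langle\phi,K\phi\rangle<|\phi|_\mu^2$ for all nonzero $\phi\perp\psi$. Since $K$ is compact, there is $\vartheta\in[0,1)$ with

$$\langle\phi,K\phi\rangle\le\vartheta|\phi|_\mu^2\qquad(\phi\perp\psi).$$

Let $0<\operatorname{dist}(\xi_n)\to0$. By Theorem 1, it suffices to find a subsequence along which $E(\xi_n)<E(\omega)$ and $\xi_n$ is not fixed.

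Rotate so that $\xi_n\to\omega$, and extend $\psi$ to a bounded continuous function $\chi$. If $\psi\ne0$, then by (6) the function $\theta\mapsto\int\chi\,(\omega\circ O_\theta-\omega)\,dr$ changes sign at $0$. By the intermediate value theorem, further rotations tending to the identity make $\zeta_n=\xi_n-\omega$ satisfy $\int\chi\zeta_n\,dr=0$. If $\psi=0$, take $\chi=0$.

Put $t_n^2=\int|h\zeta_n|\,dr=-\int h\zeta_n\,dr>0$. Regularity gives $r\{|h|<t\}\le Ct$ for small $t$, hence $\|\zeta_n\|\le C't_n$. The measures $t_n^{-1}\zeta_n\,dr$ thus have bounded variation. Their mass outside any neighborhood of $\Sigma$ is $O(t_n)$. Along a subsequence they converge to a measure $\pi$ on $\Sigma$.

For bounded continuous $v$,

$$\int(h+t_nv)\zeta_n\,dr\le\int(h+t_nv)\big(\operatorname{sgn}(h+t_nv)-\omega\big)\,dr.$$

Divide by $t_n^2$ and apply Lemma 3 to get $\int v\,d\pi\le1+\frac12|v|_\mu^2$. Hence $d\pi=\phi\,d\mu$ with $|\phi|_\mu^2\le2$, and $\phi\perp\psi$ by the choice of rotations. Therefore

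$$\frac{E(\xi_n)-E(\omega)}{t_n^2}\to-1+\tfrac12\langle\phi,K\phi\rangle\le\vartheta-1<0.$$

Suppose infinitely many of these $\xi_n$ are fixed. Write $h_{\xi_n}=h+t_nv_n$. The $v_n$ are bounded in $C^1$ and converge locally uniformly to a function equal to $K\phi$ on $\Sigma$. For large $n$ the zero set of $h_{\xi_n}$ is null, so $\xi_n=\operatorname{sgn}(h+t_nv_n)$. Lemma 3 then gives $\phi=K\phi$ and $|\phi|_\mu^2=2$, contradicting $\vartheta<1$. □

### 3.2 Patterns That Have No Parameter Regime

In this subsection $Q$ is positive and strictly decreasing in $|x-y|$. Let $\sigma$ be the reflection in a line through the origin, and let $H$ be one side of the line. The kernel $Q^-(x,y)=Q(x,y)-Q(x,\sigma y)$ is positive on $H\times H$. With $D=\omega-\omega\circ\sigma$,

$$u(x)-u(\sigma x)=\int_HQ^-(x,y)D(y)\,dr(y).\tag{7}$$

Let $\omega^H$ equal $\max(\omega,\omega\circ\sigma)$ on $H$ and $\min(\omega,\omega\circ\sigma)$ off $H$. Write $D_\pm$ for the positive and negative parts of $D$.

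**Lemma 4** *We have $\|\omega^H-\omega\|\le\|D\|$ and*

$$E(\omega^H)-E(\omega)=\iint_{H\times H}Q^-(x,y)D_+(x)D_-(y)\,dr\,dr.$$

*Proof:* The first claim holds pointwise. The even part of $\omega$ is unchanged. The odd part contributes $\frac14\iint_{H\times H}Q^-DD\,dr\,dr$ to $E$, and passing to $\omega^H$ replaces $D$ by $|D|$ on $H$. □

**Theorem 3** *Let $Q$ be positive and strictly decreasing with distance, and let $\omega$ be a locally maximal aRF.*

*(a) If $\omega$ has a mirror axis, then after a rotation taking it to the $x_1$-axis, $u$ and $\omega$ are nonincreasing in $|\theta|\in[0,\pi]$ on circles about the origin.*

*(b) If $\omega$ has two mirror axes, it is circularly symmetric.*

*(c) If $\omega$ is a global maximum of $E$, it has a mirror axis.*

*(d) If $k_2\ge0$, then $\omega$ is circularly symmetric.*

*Proof:* (a) Use polar coordinates $(s,\theta)$ in which $u$ is even in $\theta$. For the line at a small angle $\varepsilon>0$, the norm $\|D\|$ is small. By Lemma 4 and local maximality, $D$ has one sign on $H$. By (7), the difference

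$$u(s,\theta)-u(s,2\varepsilon-\theta)=u(s,\theta)-u(s,\theta-2\varepsilon)$$

has one sign for all $s>0$ and $\varepsilon<\theta<\pi+\varepsilon$. Let $\varepsilon\to0$ along a sequence on which this sign is the same. Then $\partial_\theta u$ has one sign on the upper half-plane. A rotation by $\pi$, if needed, makes it nonpositive. The claim for $\omega=\operatorname{sgn}h_\omega$ follows.

(b) By (a), $u(s,\cdot)$ is nonincreasing in the angular distance from each of two non-parallel directions. So it is constant on the shorter arc between them. The two reflections spread this constant over the circle.

(c) By Lemma 4, $D$ has one sign on $H$ for every line. The integral $\int_HD\,dr$ changes sign when $H$ is turned through $\pi$, so it vanishes for some $H$. For that line, $D=0$.

(d) Now let $D=\omega\circ O_\theta-\omega$ with $\theta$ small. The states $\omega+D_+$ and $\omega-D_-$ lie in $\Omega$ near $\omega$. Since $E(\omega+D)=E(\omega)$,

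$$0\ge E(\omega+D_+)+E(\omega-D_-)-2E(\omega)=\iint(Q+k_2)D_+(x)D_-(y)\,dr\,dr.$$

Thus $D$ has one sign. As $c(D)=0$, it vanishes. □

**Remark 1** The oriented cells of [7] are central strips, which have two mirror axes. By (b), they are robust for no $(k_1,k_2)$ and no covariance of this type. Deeper layers, whose covariances change sign, are not covered by this conclusion. □

## 4 The Robust aRFs In The Third Layer

### 4.1 Description Of The Gaussian Layer

Let the connections from layer $\mathcal A$ to layer $\mathcal B$ be all-excitatory, and let the SDFs be Gaussian with ranges $r_{\mathcal B}$ and $r_{\mathcal C}$. For a dense layer $\mathcal A$, after a change of length scale,

$$r(x)=\frac{e^{-|x|^2/2}}{2\pi},\qquad Q(x,y)=e^{-a|x-y|^2/2},\qquad a=\frac{r_{\mathcal C}^2}{2r_{\mathcal B}^2},\qquad\rho=\frac a{1+a}.$$

These are the standing assumptions of Section 4. The amplitude of $Q$ has been absorbed into $k_1$ and $k_2$, as Theorem 1 permits.

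Write $h_\omega=u-\lambda$, where $\lambda=-k_1-k_2c(\omega)$. The symmetry $(\omega,k_1)\mapsto(-\omega,-k_1)$ lets us assume $\lambda\ge0$. Completing the square gives

$$u(x)=\frac{e^{-\rho|x|^2/2}}{1+a}\,W(\rho x),\qquad W=\omega*\gamma,\tag{8}$$

where $\gamma$ is the centered normal density with covariance $(1+a)^{-1}I$. In particular, $u$ is real analytic and vanishes at infinity. For a unit vector $e$, integration by parts gives

$$\int Q(x,y)\,r(y)\,\partial_e\omega(dy)=\rho^{-1}\partial_eu(x)+(x\cdot e)\,u(x),\tag{9}$$

where $\partial_e\omega$ is the distributional derivative.

The *ON-center* pattern $\omega^R$ has $J^+=\{|x|<R\}$, and the patterns $\pm\omega^R$ are called *center-surround*. A structured pattern is *bi-lobed* if, after a rotation and possibly a change of sign:

- the $x_1$-axis is its only mirror axis;
- $J^+$ meets each circle about the origin in one arc, centered on the positive $x_1$-axis;
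- $J^+$ meets each vertical line in one interval, centered on the $x_1$-axis.

The arcs and intervals may be empty or full, and null sets are ignored.

### 4.2 The Shape Of aRFs With A Mirror Axis

**Lemma 5** *A structured locally maximal aRF with $\lambda=0$ is a rotation of $\operatorname{sgn}x_1$.*

*Proof:* We follow the translation argument of [9]. Choose $e\perp\int y\,\omega\,dr$, so that $\int r\,\partial_e\omega=0$. Since $u\omega=|u|$ and $\partial_e|u|=\omega\,\partial_eu$, we have $u\,\partial_e\omega=0$. Hence, by (9),

$$A:=\iint Q\,r\,r\,\partial_e\omega\,\partial_e\omega=\rho^{-1}\int r\,\partial_eu\,\partial_e\omega.$$

Consequently

$$\frac{d^2}{dt^2}\Big|_{t=0}E(\omega(\cdot+te))=A+\int u\,r\,\partial_e^2\omega=(1-\rho)A.$$

The Gaussian kernel has a strictly positive Fourier transform, so $A>0$ unless $\partial_e\omega=0$. Thus, after a rotation, $\omega$ depends only on $x_1$.

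The $x_1$-axis is now a mirror axis. By Theorem 3(a), $\omega=\pm\operatorname{sgn}(x_1-b)$ for some $b$. By (8), $u$ changes sign at $x_1=b/\rho$, so $b=0$. □

If $\lambda>0$, then $J^+$ is bounded and $\{u=\lambda\}$ is a compact analytic subset of the plane. Such a set is a finite union of points and analytic arcs of finite length [3]. Let $\Gamma$ be the union of the arcs across which $\omega$ changes sign, with unit normal $\mathbf n$ pointing into $J^+$. Then $\nabla\omega=2\mathbf n\,dl$ and $\nabla u=|\nabla u|\,\mathbf n$ on $\Gamma$. We do not assume $\nabla u\neq0$.

**Lemma 6** *If $\omega$ is locally maximal and $\lambda>0$, then every bounded $\phi$ on $\Gamma$ with $\int_\Gamma\phi\,r\,dl=0$ satisfies*

$$2\iint_{\Gamma\times\Gamma}Q(x,y)\,(\phi r)(x)\,(\phi r)(y)\,dl\,dl\le\int_\Gamma|\nabla u|\,\phi^2\,r\,dl.\tag{10}$$

*Proof:* First let $\phi$ be continuous with compact support in the open arcs, and of arbitrary mean. Displace the boundary outward from $J^+$ by $t\phi$. By (3), $E$ changes by

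$$t^2\Big(2\iint(Q+k_2)(\phi r)(\phi r)\,dl\,dl-\int|\nabla u|\phi^2r\,dl\Big)+o(t^2).$$

The bracket is therefore nonpositive. By dominated convergence this extends to all bounded measurable $\phi$. For mean zero, the $k_2$ term vanishes. □

**Theorem 4** *For all $a>0$ and all $(k_1,k_2)$, every structured locally maximal aRF with a mirror axis is center-surround or bi-lobed. Moreover, $E$ attains its maximum, and every maximizer is an aRF with a mirror axis.*

*Proof:* By Lemma 5 we may assume $\lambda>0$. Theorem 3(a) gives the condition on circles. Let $H=\{x_2>0\}$, and suppose that $\Gamma'=\{x\in\Gamma\cap H:\mathbf n_2>0\}$ has positive length. The measure $\partial_2\omega$ is odd in $x_2$. So for $x\in\Gamma'$, (9) gives

$$2\int_{\Gamma'}Q^-\mathbf n_2\,r\,dl\ \ge\ 2\int_{\Gamma\cap H}Q^-\mathbf n_2\,r\,dl=\rho^{-1}|\nabla u|\,\mathbf n_2+\lambda x_2\ >\ |\nabla u|\,\mathbf n_2.$$

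Multiply by $\mathbf n_2r$ and integrate over $\Gamma'$. The result shows that the odd extension of $\mathbf n_2\mathbf 1_{\Gamma'}$ violates (10). Hence $\partial_2\omega\le0$ on $H$, which is the condition on vertical lines.

If the mirror axis is unique, $\omega$ is bi-lobed. Otherwise $\omega$ is circularly symmetric by Theorem 3(b), and the condition on vertical lines makes $J^+$ a disc.

A maximizer $\xi$ exists by weak compactness. By (3), $\xi=\operatorname{sgn}h_\xi$ wherever $h_\xi\ne0$. Since $h_\xi$ is analytic, $\xi$ is an aRF unless $h_\xi\equiv0$. In that case $u_\xi\equiv0$, so $\xi=0$. This is impossible because $E(\operatorname{sgn}x_1)>0=E(0)$. Theorem 3(c) supplies the mirror axis. □

### 4.3 The Parameter Regime Of Center-Surround Cells

Let $F_j(t;q)$ and $p_j(t;q)$ be the distribution function and density of the chi-square law with $j$ degrees of freedom and noncentrality $q$. With $I_k$ the modified Bessel functions, we use the standard identities [10, Chapter 29]

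$$p_j=\tfrac12e^{-(t+q)/2}(t/q)^{(j-2)/4}I_{j/2-1}(\sqrt{tq}),\qquad F_j-F_{j+2}=2p_{j+2}=-2\,\partial_qF_j.\tag{11}$$

For a standard normal vector $Z_j$ in $\mathbb R^j$, set

$$P_j(R)=\Pr\big\{|\rho Re_1+Z_j/\sqrt{1+a}\,|<R\big\}=F_j\big((1+a)R^2;\,a\rho R^2\big).$$

This event says that $Z_j/\sqrt{1+a}$ lies in $R$ times a fixed ball containing the origin. So $P_j$ increases strictly from $0$ to $1$. Define the *critical radius* $R_*(a)$ and the *critical average strength* $g_*(a)$ by

$$P_4(R_*)=\tfrac12,\qquad g_*=1-2e^{-R_*^2/2}.$$

Note that $c(\omega^R)=1-2e^{-R^2/2}$. Finally, put

$$\lambda_R=\frac{e^{-\rho R^2/2}}{1+a}\big(2P_2(R)-1\big),\qquad\kappa_R=\frac\rho2e^{R^2/2}\lambda_R+e^{-aR^2}\big(\rho I_1(aR^2)-I_0(aR^2)\big).$$

**Theorem 5** *For every $a>0$, the pattern $\omega^R$ is a robust aRF if*

$$k_1+c(\omega^R)k_2=-\lambda_R,\qquad R>R_*(a),\qquad k_2<\kappa_R.$$

*If it is a locally maximal aRF, these conditions hold with non-strict inequalities. For $R\ge R_*$ we have $\kappa_R>-1$, so the last condition is automatic when $k_2\le-1$. The same holds for $-\omega^R$ with $k_1$ replaced by $-k_1$.*

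*Proof:* By (8), $u=\lambda_R$ on the circle $|x|=R$. If $\omega^R$ is a locally maximal aRF, then $\lambda=\lambda_R$. The sign at infinity forces $\lambda_R\ge0$, and Lemma 5 excludes equality. If instead $R\ge R_*$, then $P_2>P_4\ge\frac12$, so again $\lambda_R>0$. We may therefore assume $\lambda_R>0$.

Put $b_k=2Re^{-(a+1/2)R^2}I_k(aR^2)$. At $x=Re_1$ and $e=e_1$, the left side of (9) equals $-b_1$. Hence

$$u'(R)=-\rho(b_1+R\lambda_R)<0.$$

The function $W$ is radially decreasing, so by (8), $u$ is strictly decreasing wherever it is positive. Thus $\omega^R$ is regular, with $d=-\lambda_R$ and $\psi=0$.

The operator $L$ has eigenfunctions $\cos k\theta$ and $\sin k\theta$, with eigenvalues $b_k/|u'(R)|$ decreasing in $k$. So $\beta=b_1/|u'(R)|$. By (11), $b_1=2\rho Re^{-\rho R^2/2}(P_2-P_4)$. Therefore

$$|u'(R)|-b_1=\frac{aR\lambda_R-b_1}{1+a}=\frac{\rho Re^{-\rho R^2/2}}{1+a}\big(2P_4(R)-1\big).$$

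Thus $1-\beta$ has the sign of $R-R_*$. When $\beta\le1$, the infimum defining $\kappa$ is attained at a constant, and

$$\kappa=\frac{|u'(R)|-b_0}{2Re^{-R^2/2}}=\kappa_R.$$

This exceeds $-1$ because $e^{-t}I_0(t)<1$ for $t>0$. Apply Theorem 2. □

**Remark 2** (a) Evaluating the series for $F_4$ gives $g_*(3/2)\approx0.259$. The value $a=3/2$ is the ratio used for Linsker's third layer in [13]. According to [7, Section 4.4], the simulations give bi-lobed cells for average strengths below $0.2$ in absolute value, and center-surround cells above $0.3$. The threshold lies between these values.

(b) Since $P_2>P_4$, there are radii $R<R_*$ with $\lambda_R>0$. Take a rotationally symmetric network whose sites lie on concentric circles and equally spaced rays. The field of $\omega^R$ is the same at all sites of one circle, and it converges in $C^1$ to $u$. As $u'(R)<0$, the band (2) is nonempty for all sufficiently fine networks of this kind. Yet $\omega^R$ is robust for no $(k_1,k_2)$. □

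### 4.4 Long-Range Correlations: Classification Without Symmetry Assumptions

As $a\to0$, the radius $R_*(a)$ tends to the positive root $R_0$ of $(2+R^2)e^{-R^2/2}=1$. Correspondingly,

$$g_*(a)\to g_0=1-2e^{-R_0^2/2}\approx0.627.$$

We first identify the limiting patterns. Fix $g\in(0,1)$. For $z\ge0$, take the pattern whose $J^+$ is a disc centered at $ze_1$, with radius chosen so that $c=g$. Let $M(z)=\int y_1\omega\,dr$ be its first moment.

**Lemma 7** *The function $M(z)/z$ has a strictly negative derivative for $z>0$. The equation $M(z)=gz$ has one positive root if $g<g_0$, and none if $g\ge g_0$.*

*Proof:* Let $q=z^2$, and let $t$ be the squared radius. Then $g=2F_2(t;q)-1$, and $M=-2\partial_zF_2=4zp_4$, where the derivative is taken at fixed $t$. At fixed $g$, (11) gives $dt/dq=p_4/p_2$. It also gives $\partial_tp_4=\frac12(p_2-p_4)$ and $\partial_qp_4=\frac12(p_6-p_4)$. Hence

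$$\frac{dp_4}{dq}=\frac{p_2p_6-p_4^2}{2p_2}<0,$$

by the Turán inequality $I_0(x)I_2(x)<I_1(x)^2$ for $x>0$ [14].

Since $M$ is bounded, $M/z\to0$ at infinity. As $z\to0$, $M/z\to R^2e^{-R^2/2}$, where $g=1-2e^{-R^2/2}$. This limit exceeds $g$ exactly when $R<R_0$. □

For $0<g<g_0$, let $\bar\omega_g$ be the off-center disc pattern given by this root. For $g_0\le g<1$, let it be the ON-center pattern with $c=g$. Put $\bar\omega_0=\operatorname{sgn}x_1$ and $\bar\omega_1\equiv1$.

**Theorem 6** *(a) There is $a_0>0$ such that, for $a\le a_0$ and all $(k_1,k_2)$, every locally maximal aRF, and hence every robust aRF, is all-excitatory, all-inhibitory, center-surround or bi-lobed.*

*(b) Consider a sequence of structured locally maximal aRFs with $a\to0$, arbitrary parameters $(k_1,k_2)$, and $c(\omega)\to g\ge0$. After rotations, it converges in norm to $\bar\omega_g$. Its terms are eventually ON-center if $g>g_0$, and bi-lobed if $g<g_0$.*

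*Proof:* Take any sequence of structured locally maximal aRFs with $a\to0$. We suppress the index and pass to subsequences freely. By Theorem 4, it suffices to show that a subsequence has mirror axes and satisfies (b). By Lemma 5 and the sign symmetry, assume $\lambda>0$. Step 2 shows that the limit of $c(\omega)$ is then nonnegative, so no sign change is needed in (b) when $g>0$.

Let $\omega$ converge weakly to $\bar\omega$, and put $g=c(\bar\omega)$ and $m=\int y\,\bar\omega\,dr$. Locally uniformly,

$$u\to g,\qquad a^{-1}\nabla u=\int(y-x)\,Q\,\omega\,dr\to m-gx.\tag{12}$$

*Step 1: $(g,m)\ne(0,0)$.* Suppose both vanish. The square $[-2,2]^2$ has $r$-measure above $0.91$, so each sign eventually occupies area greater than $2$ in it. If the horizontal chords carrying both signs have measure below $1/4$, then each sign fills a set of horizontal chords of positive measure. In that case almost every vertical chord carries both signs. So, exchanging coordinates if needed, $\Gamma$ meets the horizontal chords at a set $Y$ of heights with $|Y|\ge1/4$.

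Projection does not increase length. Hence there is a uniformly bounded weight $\chi\ge0$ on the part of $\Gamma$ in the square such that $\chi r\,dl$ projects to Lebesgue measure on $Y$. Let $\phi=\chi\,(x_2-\bar y)$, where $\bar y$ is the mean of $Y$. Then

$$\int\phi r\,dl=0,\qquad\int x_2\phi r\,dl\ge|Y|^3/12.$$

Expanding $Q$, the left side of (10) is $2a\,|\int x\phi r\,dl|^2+O(a^2)$. By (12) the right side is $o(a)$. This is a contradiction.

*Step 2: the limit shape.* Suppose $g<0$. Since $u\ge\lambda>0$ on the closure of $J^+$, a point $x$ of that closure nearest the origin tends to infinity. Now $\omega=-1$ on the centered disc of radius $|x|$, so $W(\rho x)\to-1$. This contradicts $u(x)>0$. Hence $g\ge0$.

By (12),

$$a^{-1}h_\omega\to t+m\cdot x-g|x|^2/2$$

locally uniformly, for some $t\in[-\infty,\infty]$. By Step 1, $\omega$ converges in norm to the sign of this function. There are three cases.

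- If $g=0$, then $m\neq0$ and $\bar\omega$ is a rotation of $\bar\omega_0$.
- If $g>0$ and $m\ne0$, the limit is a disc pattern centered at $m/g$. By Lemma 7, $g<g_0$ and $\bar\omega$ is a rotation of $\bar\omega_g$.
- If $m=0$, the limit is a centered disc pattern of radius $R\in(0,\infty]$, and $g=1-2e^{-R^2/2}>0$.

*Step 3: a mirror axis when $m\ne0$.* Let $m=|m|e_1$ and $H=\{x_1>0\}$, and let $D$ be as in (7). Let $\ell$ be the supremum of the radii within which $D\ge0$ on $H$. By (12), $(u-u\circ\sigma)/(2ax_1)\to|m|$ locally uniformly. Hence $\ell\to\infty$.

Fix $\ell_0$ such that eventually $\int_{H\cap\{|y|<\ell_0\}}y_1D\,dr\ge|m|/2$. Suppose $\ell$ is finite. For $x\in H$ with $|x|\le2\ell$, (7) gives

$$\begin{aligned}\frac{e^{a|x|^2/2}\,(u(x)-u(\sigma x))}{2ax_1}&=\int_He^{-a|y|^2/2+ax_2y_2}\,\frac{\sinh(ax_1y_1)}{ax_1}\,D(y)\,dr(y)\\&\ge\frac{|m|}2e^{-\ell}-2\int_{|y|>\ell}|y|\,e^{2a|y|^2}\,dr.\end{aligned}$$

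Here we used $s\le\sinh s\le se^s$ and, for late terms of the sequence, $a\ell_0^2/2+2a\ell\ell_0\le\ell$. The last integral is $O(e^{-\ell^2/4})$, so the right side is eventually positive. Then $D\ge0$ on $H$ out to radius $2\ell$, a contradiction. So eventually $D\ge0$ on all of $H$.

Fix such a term, and rotate the line. Let $\mathcal S$ be the set of unit vectors $e$ for which $\omega\ge\omega\circ\sigma_e$ on $\{x\cdot e>0\}$, where $\sigma_e$ reverses $e$. This set is nonempty and closed.

Suppose there is no mirror axis. For $e\in\mathcal S$, the integral formula above shows that $(u-u\circ\sigma_e)/(x\cdot e)$ is strictly positive, even on the line $x\cdot e=0$. This quotient is continuous in $(e,x)$. So for nearby $e$ it stays positive on a centered disc containing $J^+$, outside which $\omega$ is constant. Thus $\mathcal S$ is also open, and it is the whole circle. But $\pm e\in\mathcal S$ gives a mirror axis.

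Since the limit is not circularly symmetric, $\omega$ is eventually bi-lobed.

*Step 4: the boundary when $m=0$.* By (8), $h_\omega$ has the sign of

$$w(x)=W(\rho x)-\Lambda e^{\rho|x|^2/2},\qquad\Lambda=(1+a)\lambda.$$

Let $R_a$ be the distance from the origin to $\{w=0\}$. Then $R_a\to R$, and $\omega=1$ on $\{|x|<R_a\}$. Uniformly for $|x|\le R_a+a^{-3/4}$,

$$W(\rho x)\to g,\qquad(\nabla W)(\rho x)\to0.$$

For $R<\infty$ this holds because $\rho x\to0$, $W(0)\to g$ and $\nabla W(0)\to m=0$. For $R=\infty$ it holds because $|\rho x|\le R_a/2$.

It follows that $\Lambda e^{\rho R_a^2/2}\to g$. Since $\rho a^{-3/2}\to\infty$ and $|W|\le1$, we get $w<0$ for $|x|\ge R_a+a^{-3/4}$. On the remaining annulus, in polar coordinates,

$$-\partial_sw=\rho\big(s\Lambda e^{\rho s^2/2}+o(1)\big)\ge\rho gs/2,\qquad\partial_\theta w=o(\rho s).$$

Hence $\{w=0\}$ is a graph $s=S(\theta)$ with $S'=o(1)$, so $S=R_a+o(1)$. Between any two values of $S$, the quantity $\Lambda e^{\rho s^2/2}$ lies between two values of $W$ that tend to $g$. There, $-\partial_sw=(1+o(1))\rho gR_a$.

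*Step 5: symmetry when $m=0$.* Take any line through the origin as the $x_1$-axis, with reflection $\sigma$. The following estimates are uniform in this choice. Put

$$\Delta(\theta)=S(\theta)-S(-\theta),\qquad b=\partial_2W(0),\qquad V=W-W\circ\sigma=D*\gamma.$$

At the point $x$ with polar coordinates $(S(\theta),\theta)$, the mean value theorem gives

$$V(\rho x)=-w(\sigma x)=(1+o(1))\,\rho gR_a\,\Delta(\theta).$$

We have $V(0)=0$ and $\nabla V(0)=(0,2b)$. The function $D$ is supported in $\{|y|\ge R_a\}$, on a set of area at most $CR_a\|\Delta\|_\infty$. So $|\nabla^2V|\le CR_ae^{-R_a^2/16}\|\Delta\|_\infty$ on the centered disc of radius $R_a/2$. Taylor's formula now yields

$$\Delta(\theta)=\frac{2+o(1)}g\,b\sin\theta+O(\rho)\|\Delta\|_\infty.\tag{13}$$

In particular $\|\Delta\|_\infty\le C|b|$. For an axis containing the vector $\nabla W(0)$ we have $b=0$, so that axis is a mirror axis.

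For a general axis,

$$b=(1+a)\int_0^\pi\sin\theta\int_{S(-\theta)}^{S(\theta)}2s^2\gamma(s)\,ds\,d\theta.$$

Inserting (13) gives $b=\big(R^2e^{-R^2/2}/g+o(1)\big)\,b$, where the ratio is read as $0$ if $R=\infty$. The ratio equals $1$ only for $g=g_0$.

If $g\ne g_0$, then eventually $b=0$ for every axis, so $\omega$ is ON-center. Theorem 5 gives $R_a\ge R_*(a)$, and hence $g>g_0$. Together with Step 2, this proves (b). □

Both structured types do occur as robust aRFs.

**Corollary 1** *Fix $k_2<-1$ and $k_1$, and put $g=-k_1/(1+k_2)$. Suppose $0<|g|<1$ and $|g|\ne g_0$. For all sufficiently small $a$, robust aRFs exist. They are all center-surround if $|g|>g_0$, and all bi-lobed if $|g|<g_0$.*

*Proof:* Assume $g>0$. Locally maximal aRFs exist by Theorem 4. Take any sequence of them with $a\to0$. If $c(\omega)\to\bar c$, then $h_\omega\to(1+k_2)(\bar c-g)$ locally uniformly. So $\bar c>g$ would force $\bar c=-1$, and $\bar c<g$ would force $\bar c=1$. Hence $c(\omega)\to g$ and $\lambda\to g$.

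Theorem 6(b) now gives the shapes. It remains to prove that the terms are eventually robust. For $g>g_0$ this follows from Theorem 5.

Let $g<g_0$, and let the disc of $\bar\omega_g$ have center $ze_1$ and radius $R$. After rotations, (12) gives

$$a^{-1}h_\omega\to\tfrac g2\big(R^2-|x-ze_1|^2\big)$$

locally in $C^1$. With $w$ as in Step 4, $\partial_sw\le\rho(C-s\Lambda)<0$ beyond a fixed radius, so there are no distant zeros. Thus $\omega$ is regular, and $a\mu$ converges to $d\nu=2r\,dl/(gR)$ on the limit circle.

For $\phi\perp1$,

$$\langle\phi,L\phi\rangle=a\Big|\int x\phi\,d\mu\Big|^2+O(a)|\phi|_\mu^2.$$

The nonzero eigenvalues of the leading form are those of the matrix $a\int(x-\bar x)(x-\bar x)^Td\mu$, where $\bar x$ is the barycenter. So the second eigenvalue of $L$ compressed to $1^\perp$ is at most $\int(x_1-\bar x_1)^2d\nu+o(1)$.

Moving the limit disc along $e_1$ at fixed $c$ has normal velocity $(x_1-\bar x_1)/R$. Therefore $\int(x_1-\bar x_1)^2d\nu=M'(z)/g$, which is less than $1$ by Lemma 7. Since $\psi\ne0$ is an eigenfunction with eigenvalue $1$, it follows that $\limsup\beta<1$.

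Finally, write any $\phi$ with $\langle\phi,1\rangle=1$ as $\phi_0+\phi_1+t\psi$, where $\phi_0=1/\mu(\Sigma)$ and $\phi_1\perp1,\psi$. We have $\langle\phi_0,L\phi_0\rangle\le1$, $L\phi_0=1+O(a)$ and $\mu(\Sigma)=O(1/a)$. Hence

$$|\phi|_\mu^2-\langle\phi,L\phi\rangle\ge-1-C\sqrt a\,|\phi_1|_\mu+(1-\beta)|\phi_1|_\mu^2\ge-1-C'a.$$

So eventually $\kappa>k_2$, and Theorem 2 applies. □

## 5 Concluding Remarks

### 5.1 The Principal Parameter Regimes

Table 1 collects the results for structured patterns in the Gaussian third layer.

| Pattern | Robust regime | Range of $a$ |
|---|---|---|
| Oriented, or any non-circular pattern with two mirror axes | None | All $a$ |
| Circularly symmetric, with more than one sign change | None | All $a$ |
| ON-center, $R<R_*(a)$ | None | All $a$ |
| ON-center, $R>R_*(a)$ | $k_1+ck_2=-\lambda_R$, $k_2<\kappa_R$ (endpoint undecided) | All $a$ |
| Bi-lobed | Some are robust when $k_2<-1$ and $0<\lvert k_1/(1+k_2)\rvert<g_0$ | Small $a$, depending on $k_1,k_2$ |
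| No mirror axis | None | $a\le a_0$; all $a$ if $k_2\ge0$ |

Table 1: Robust parameter regimes. OFF-center cells follow by a change of sign.

### 5.2 What Is Not Settled

For $a>a_0$ and $k_2<0$, we have not excluded robust patterns without a mirror axis, although they cannot be global maxima of the energy. The constant $a_0$ comes from a compactness argument and is not explicit. We do not decide the equality cases in (5), or whether the bi-lobed aRF is unique for fixed $a>0$. The arbors here are positive everywhere, so the numerical thresholds differ from those of the truncated 253-site grid in [7]. Finally, robustness is a local property. When several robust aRFs coexist, it does not determine which one is reached from random initial weights.
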